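# The Price of Cross-Coupling in Graph Convolutional Neural Networks Under Graph Perturbations

Claude

*Autonomous unpublished manuscript*

***Abstract*—A layer of a graph convolutional neural network (GCNN) applies a multiple-input-multiple-output (MIMO) graph filter. Exciting it along one feature direction and reading it along another gives a scalar channel. For perturbations that nearly rescale the graph, the existing MIMO analysis implies that the filter is as stable as its least stable channel. We ask whether this holds for general relative perturbations, and show that it does not. For $G$ inputs, $F$ outputs and order $K$, the ratio of the two optimal stability constants is at most a constant times $\sqrt{\min\{F,\log K\}\min\{G,\log K\}}$, on graphs of any size. We construct filters showing that the worst ratio has exact order $\sqrt{\min\{F,\log K\}}$ for a single input and exact order $\log K$ for wide layers. For unrestricted order, the factor $\sqrt{FG}$ of filter-by-filter analysis is necessary up to the square root of a logarithm.**

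***Index Terms*—Graph convolutional filters, graph convolutional neural networks, cross-coupling, operator Lipschitz functions, stability.**

## I. Introduction

A GCNN alternates banks of graph convolutional filters (GCFs) with pointwise nonlinearities. The graph on which it runs is often estimated or changing, so one needs to know how far an error in the graph can move the output.

Gama, Bruna and Ribeiro [1] studied this question for relative perturbations. For a single-input-single-output (SISO) GCF with integral Lipschitz constant $C$, they obtained the stability constant $2C(1+\delta\sqrt N)$, where $N$ is the number of nodes and $\delta$ measures eigenvector misalignment. This estimate remains in use [2], [3], and it extends to banks by adding the errors of the individual filters. Zhang and Zhao [4] instead treated a bank as one MIMO GCF. When the error matrix is nearly a multiple of the identity, they obtained the constant $2C$, now for the matrix frequency response, with no factor for the number of features. They attributed the gain to cross-coupling and to correlations among the inputs.

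Their constant, however, is exactly the largest integral Lipschitz constant among the scalar channels of the bank. In their regime, coupling the channels therefore costs nothing. This suggests a question: *if every channel of a MIMO GCF is stable to all relative perturbations, how stable must the GCF be?*

We answer it by comparing optimal stability constants, so the losses we find belong to the filters and cannot be removed by a better analysis. Cross-coupling has an unbounded price, which can nearly equal the full factor of the SISO analysis. Input correlation limits this price. For wide layers it has order $\log K$ on general inputs, but only $\sqrt{\log K}$ on perfectly correlated ones.

The scalar theory behind these questions is that of operator Lipschitz functions [5]. In particular, Peller's Besov space criterion [6] gives a logarithmic bound in the degree for scalar polynomials. The closest work on our question that we know is by Nazarov, Pisier, Treil and Volberg [7]. They showed that testing one direction at a time loses a logarithm of the dimension in the matrix Carleson embedding theorem. Here the loss is a power of the dimension. We know of no earlier such comparison for graph filters or for matrix-valued operator Lipschitz functions.

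The two main theorems are proved in Sections VI and VII.

## II. Preliminaries on GCNN

A graph on $N$ nodes is represented by a real symmetric shift $\mathbf S$, normalized to have spectrum in $\mathcal I=[-1,1]$. A MIMO GCF of order at most $K$ has coefficients $\mathbf H_k\in\mathbb R^{G\times F}$. Its action on $\mathbf X\in\mathbb R^{N\times G}$ and its frequency response are

$$\mathcal H(\mathbf S)\mathbf X=\sum_{k=0}^K\mathbf S^k\mathbf X\mathbf H_k,\qquad \mathbf H(\lambda)=\sum_{k=0}^K\lambda^k\mathbf H_k^{\mathsf T}\in\mathbb R^{F\times G}.$$

A GCNN $\mathbf\Phi(\mathbf S,\mathbf X_0)=\mathbf X_L$ is given by $\mathbf X_\ell=\sigma(\mathcal H_\ell(\mathbf S)\mathbf X_{\ell-1})$, where the pointwise map $\sigma$ is $1$-Lipschitz and $\sigma(0)=0$.

Write $\mathfrak D\mathbf H(x,y)=(\mathbf H(x)-\mathbf H(y))/(x-y)$, with value $\mathbf H'(x)$ when $x=y$. The frequency response bound and the integral Lipschitz constant of [4], taken over $\mathcal I$, are

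$$B=\max_{x\in\mathcal I}\|\mathbf H(x)\|_2,\qquad C=\tfrac12\max_{x,y\in\mathcal I}\|(x+y)\mathfrak D\mathbf H(x,y)\|_2 .$$

Throughout, $K\ge2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants, and $c$ denotes a positive absolute constant that may vary.

## III. A Channelwise Stability Analysis of GCNN

### A. Fundamentals

We use the relative perturbation model $\hat{\mathbf S}=\mathbf S+\mathbf{ES}+\mathbf{SE}$ of [1], [4], with $\mathbf E$ symmetric. We do not assume that the eigenvalues of $\mathbf E$ are nearly equal.

**Definition 1 (Stability Constant).** The stability constant of a GCF is

$$\kappa(\mathbf H)=\sup\left\|\frac{d}{d\epsilon}\Big|_{\epsilon=0}\mathcal H\big(\mathbf S+\epsilon(\mathbf{ES}+\mathbf{SE})\big)\mathbf X\right\|_{\mathsf F},$$

where the supremum is over all $N$, all shifts $\mathbf S$, all symmetric $\mathbf E$ with $\|\mathbf E\|_2\le1$, and all $\mathbf X$ with $\|\mathbf X\|_{\mathsf F}\le1$.

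**Definition 2 (Price of Cross-Coupling).** A channel of $\mathbf H$ is a SISO GCF $\mathbf u^{\mathsf T}\mathbf H(\lambda)\mathbf v$, where $\mathbf u\in\mathbb R^F$ and $\mathbf v\in\mathbb R^G$ are unit vectors. Set

$$\kappa_{\rm ch}(\mathbf H)=\sup_{\mathbf u,\mathbf v}\kappa(\mathbf u^{\mathsf T}\mathbf H\mathbf v),\qquad \Gamma(F,G,K)=\sup_{\mathbf H}\frac{\kappa(\mathbf H)}{\kappa_{\rm ch}(\mathbf H)},$$

where $\mathbf H$ ranges over nonconstant $F\times G$ responses of order at most $K$.

Thus all feature directions are tested, each against its own worst graph, perturbation and input. Section VI-A shows that $2C\le\kappa_{\rm ch}\le\kappa$ and that $\Gamma$ is symmetric in $F$ and $G$. Padding with zeros shows that $\Gamma$ is nondecreasing in each argument.

Since $2C\le\kappa_{\rm ch}$, the first-order output change under the assumptions of [4, Theorem 4] is at most $\kappa_{\rm ch}\epsilon\|\mathbf X\|_{\mathsf F}$. The same conclusion for all relative perturbations would mean that $\Gamma=1$.

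### B. Stability Analysis

**Theorem 3.** *Every MIMO GCF of order at most $K$ satisfies*

$$\kappa\le\min\Big\{\sqrt{FG}\,\kappa_{\rm ch},\ \ c\sqrt{\min\{F,G\}\,C\,\kappa_{\rm ch}\log K},\ \ c\,C\log K\Big\}.\tag{1}$$

*Consequently,*

$$\Gamma(F,G,K)\lesssim\sqrt{\min\{F,\log K\}\,\min\{G,\log K\}}.\tag{2}$$

The first bound in (1) is the elementary SISO aggregation, and the third is a matrix-valued version of the classical logarithmic bound. The middle bound is the new one. Its proof splits the output error into about $\log K$ spectral scales and shows that channel stability limits the correlation between each scale and the sum of all finer ones.

*Remark 4 (Input correlations).* An input of rank $r$ can be written as $\mathbf X=\mathbf X'\mathbf V^{\mathsf T}$, where $\mathbf V$ has $r$ orthonormal columns. Filtering $\mathbf X$ by $\mathbf H$ is the same as filtering $\mathbf X'$ by $\mathbf{HV}$. On such inputs, (1) therefore holds with $r$ in place of $G$.

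**Corollary 5.** *Let $\mathbf S$ and $\hat{\mathbf S}=\mathbf S+\mathbf{ES}+\mathbf{SE}$ have spectra in $\mathcal I$, and let $\|\mathbf E\|_2\le\epsilon\le1$. Then*

$$\|\mathbf\Phi(\hat{\mathbf S},\mathbf X_0)-\mathbf\Phi(\mathbf S,\mathbf X_0)\|_{\mathsf F}\le\Big(\epsilon\sum_{\ell=1}^L\kappa(\mathbf H_\ell)\prod_{i\ne\ell}B_i+\mathcal O(\epsilon^2)\Big)\|\mathbf X_0\|_{\mathsf F},$$

*where each $\kappa(\mathbf H_\ell)$ obeys (1) and the remainder is uniform in $N$.*

*Proof:* The terms of $\hat{\mathbf S}^k$ of degree at least two in $\mathbf E$ have total norm at most $(1+2\epsilon)^k-1-2k\epsilon$. As in [4], the output difference $d_\ell$ at layer $\ell$ then satisfies

$$d_\ell\le B_\ell d_{\ell-1}+\big(\kappa(\mathbf H_\ell)\epsilon+\mathcal O(\epsilon^2)\big)\prod_{i<\ell}B_i\,\|\mathbf X_0\|_{\mathsf F}.$$

Iterate from $d_0=0$. ∎

## IV. Tightness of the Bounds

### A. MIMO GCF Stability

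**Theorem 6.** *There is an absolute constant $c_0$ such that the following hold.*

*(a) If $\log K\ge c_0FG^5$, then $\Gamma(F,G,K)\gtrsim\sqrt{FG/\log(2G)}$.*

*(b) For all $F,G,K$, we have $\Gamma(F,G,K)\gtrsim\min\{\sqrt F,\sqrt G,\log K\}$.*

Both constructions put the variation of the response in the gaps of a Cantor set. A single channel is protected by a square-sum estimate over the gaps, while the whole bank accumulates error from every level.

**Corollary 7.** *Assume, by symmetry, that $G\le F$.*

1. *For a single input, $\Gamma(F,1,K)\asymp\sqrt{\min\{F,\log K\}}$ for all $F$ and $K$.*
2. *If $G\ge\log^2K$, then $\Gamma(F,G,K)\asymp\log K$.*
3. *If $\log K\ge c_0FG^5$, then $\sqrt{FG/\log(2G)}\lesssim\Gamma(F,G,K)\le\sqrt{FG}$.*

*Proof:* The upper bounds follow from Theorem 3. For the first lower bound, apply Theorem 6(a) with one input and $\min\{F,\lfloor c_0^{-1}\log K\rfloor\}$ outputs, or use $\Gamma\ge1$ if this number is zero. The other two are immediate from Theorem 6. ∎

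By Remark 4, the first statement also gives the exact order of the price for rank-one inputs, for any $G$. Comparing it with the second shows that perfect input correlation reduces the worst price of a wide layer to its square root.

### B. GCNN Stability

A ReLU does not remove the effect. Since $t=\sigma(t)-\sigma(-t)$, a ReLU layer retains at least half of the filter's output change on one of the inputs $\pm\mathbf X$.

Nor does the effect require signed edge weights in $\mathbf S$. Our test spectra lie in $(0,1)$, and Definition 1 is invariant under orthogonal changes of the node basis. Any list $\lambda_1\ge\dots\ge\lambda_{N-1}>\lambda_N=0$ is the spectrum of the weighted Laplacian $\sum_{i<N}(\lambda_i-\lambda_{i+1})\mathbf\Pi_i$. Here $\mathbf\Pi_i$ is the Laplacian of the complete graph on the first $i+1$ nodes with weights $1/(i+1)$, so the $\mathbf\Pi_i$ are nested projections of rank $i$.

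The extremal filters do have very high order. By (2) this is unavoidable, since a large price $R$ requires $K\ge e^{cR}$.

## V. Conclusion

The stability of all channels does not control the stability of a MIMO GCF up to a constant. We determined the order of the loss for single-input layers, for rank-one inputs and for wide layers, and showed that the SISO aggregation factor is nearly attained.

Two points remain open. We do not know whether the factor $\sqrt{\log(2G)}$ in Corollary 7 can be removed. We also do not claim that (2) is sharp between the three regimes of that corollary.

## VI. Proof of Theorem 3

### A. Reduction to Schur Multipliers

Let $\mathbf\Psi:\mathcal I^2\to\mathbb R^{F\times G}$ be a kernel. Given finite lists $(x_i)$ and $(y_j)$ in $\mathcal I$, with repetitions allowed, and a real rectangular matrix $\mathbf E$, write $\mathbf E\circ\mathbf\Psi$ for the block matrix $[E_{ij}\mathbf\Psi(x_i,y_j)]$. Define

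$$\|\mathbf\Psi\|_{\mathsf M}=\sup_{(x_i),(y_j),\,\|\mathbf E\|_2\le1}\|\mathbf E\circ\mathbf\Psi\|_2,\qquad\|\mathbf\Psi\|_{\mathsf W}=\sup_{\|\mathbf u\|=\|\mathbf v\|=1}\|\mathbf u^{\mathsf T}\mathbf\Psi\mathbf v\|_{\mathsf M}.$$

We use the following standard facts (see [5] for the scalar theory).

**(M1)** We have $\sup\|\mathbf\Psi(x,y)\|_2\le\|\mathbf\Psi\|_{\mathsf W}\le\|\mathbf\Psi\|_{\mathsf M}\le\sqrt{FG}\,\|\mathbf\Psi\|_{\mathsf W}$. For the last inequality, rearrange $\mathbf E\circ\mathbf\Psi$ as an $F\times G$ array of blocks, each of norm at most $\|\mathbf\Psi\|_{\mathsf W}$.

**(M2)** For a scalar kernel $\psi$, we have $\|\psi\mathbf\Psi\|_{\mathsf M}\le\|\psi\|_{\mathsf M}\|\mathbf\Psi\|_{\mathsf M}$. If a kernel depends on only one variable, its $\mathsf M$-norm is its supremum norm.

**(M3)** If $\psi(x,y)=\langle a(x),b(y)\rangle$ in a Hilbert space, then $\|\psi\|_{\mathsf M}\le\sup\|a\|\sup\|b\|$. By Fourier inversion, $\|\phi(\theta(x-y))\|_{\mathsf M}$ is bounded uniformly in $\theta>0$ for each fixed $\phi\in C_c^\infty(\mathbb R)$.

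**(M4)** For disjoint intervals $Q$ of radii $r_Q$ and scalar $C^2$ functions $p_Q$,

$$\Big\|\sum_Q1_{Q\times Q}\,\mathfrak Dp_Q\Big\|_{\mathsf M}\lesssim\max_Q\Big(\sup_Q|p_Q'|+r_Q\sup_Q|p_Q''|\Big).$$

Indeed, the resulting matrices are block diagonal, so it suffices to treat one interval, rescaled to $[0,\pi]$. By Parseval and Cauchy–Schwarz, the cosine coefficients of $p'$ have absolute sum $\lesssim\sup|p'|+\sup|p''|$. Now apply (M3) termwise to $\mathfrak Dp(x,y)=\int_0^1p'(tx+(1-t)y)\,dt$.

The derivative of $\mathbf S^k$ in a direction $\mathbf\Delta$ is $\sum_{r<k}\mathbf S^r\mathbf\Delta\mathbf S^{k-1-r}$. In an eigenbasis of $\mathbf S$, the derivative in Definition 1 therefore acts on the stacked rows of $\mathbf X$ as $\mathbf E\circ\mathbf\Psi_{\mathbf H}$, where

$$\mathbf\Psi_{\mathbf H}(x,y)=(x+y)\mathfrak D\mathbf H(x,y).$$

Every rectangular matrix is an off-diagonal block of a symmetric matrix with the same norm. Hence $\kappa=\|\mathbf\Psi_{\mathbf H}\|_{\mathsf M}$ and $\kappa_{\rm ch}=\|\mathbf\Psi_{\mathbf H}\|_{\mathsf W}$. Both are unchanged when $\mathbf H$ is transposed, and (M1) gives

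$$2C\le\kappa_{\rm ch}\le\kappa\le\sqrt{FG}\,\kappa_{\rm ch}.$$

Subtracting a constant, assume that $\mathbf H(0)=0$, and put $\mathbf P(x)=x\mathbf H(x)$. Then

$$2\mathfrak D\mathbf P(x,y)=\mathbf\Psi_{\mathbf H}(x,y)+\mathbf H(x)+\mathbf H(y),\qquad\mathbf H(x)=\mathbf\Psi_{\mathbf H}(x,0)=\mathfrak D\mathbf P(x,0).$$

By (M1) and (M2), applied to $\mathbf H$ and to each channel,

$$\kappa\asymp\|\mathfrak D\mathbf P\|_{\mathsf M},\qquad\kappa_{\rm ch}\asymp\|\mathfrak D\mathbf P\|_{\mathsf W},\qquad\max_{\mathcal I}\|\mathbf P'\|_2\le3C.\tag{3}$$

### B. Decomposition into Scales

Put $\mathbf\Psi=\mathfrak D\mathbf P$, $\rho=\max_{\mathcal I}\|\mathbf P'\|_2$ and $w=\|\mathbf\Psi\|_{\mathsf W}$, so that $\rho\le w$. Fix a smooth $\phi$ that equals $1$ on $[-2,2]$ and is supported in $[-4,4]$. Let $\phi_k(x,y)=\phi(2^k(x-y))$ and $J=\lceil2\log_2K\rceil$. Fix the lists and a matrix $\mathbf E$ with $\|\mathbf E\|_2\le1$, and set

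$$\mathbf R_k=\mathbf E\circ(\phi_k\mathbf\Psi),\qquad\mathbf D_k=\mathbf R_k-\mathbf R_{k+1}.$$

We must bound $\mathbf R_0=\mathbf E\circ\mathbf\Psi$. The argument is one of almost orthogonality, in the spirit of Cotlar and Stein.

*The finest scale.* Markov's inequality states that $\max_{\mathcal I}|q'|\le K^2\max_{\mathcal I}|q|$ for polynomials $q$ of degree at most $K$. Applied to the channels of $\mathbf P'$, it gives $\|\mathbf P^{(n+1)}\|_2\le K^{2n}\rho$ on $\mathcal I$. Since $\phi_{J-1}=1$ on the support of $\phi_J$, Taylor's formula gives

$$\phi_J\mathbf\Psi=\phi_J\sum_{n\ge0}\big((x-y)\phi_{J-1}\big)^n\frac{\mathbf P^{(n+1)}(y)}{(n+1)!}.$$

By (M3), $\|(x-y)\phi_{J-1}\|_{\mathsf M}\le c2^{-J}\le cK^{-2}$. Summing with (M2) yields

$$\|\mathbf R_J\|_2\lesssim\rho.\tag{4}$$

*One scale.* The function $\omega(z)=(\phi(z)-\phi(2z))/z$ belongs to $C_c^\infty(\mathbb R)$. From $\mathbf P(x)-\mathbf P(y)=\int_{\mathcal I}(1_{t<x}-1_{t<y})\mathbf P'(t)\,dt$, we get

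$$\mathbf D_k=\int_{\mathcal I}\mathbf W_{k,t}\otimes\mathbf P'(t)\,dt,\qquad\mathbf W_{k,t}=\mathbf E\circ\big[(1_{t<x}-1_{t<y})\,2^k\omega(2^k(x-y))\big].$$

By (M2) and (M3), $\|\mathbf W_{k,t}\|_2\lesssim2^k$. Its $(i,j)$ entry vanishes unless both $x_i$ and $y_j$ are within $4\cdot2^{-k}$ of $t$.

For a block vector $\boldsymbol\xi$ indexed by either list, let $\boldsymbol\xi^t$ retain only the blocks whose points are within $8\cdot2^{-k}$ of $t$. Then

$$\int\|\boldsymbol\xi^t\|^2dt\le16\cdot2^{-k}\|\boldsymbol\xi\|^2.\tag{5}$$

For unit vectors $\boldsymbol\eta$ and $\boldsymbol\xi$, Cauchy–Schwarz now gives

$$|\langle\boldsymbol\eta,\mathbf D_k\boldsymbol\xi\rangle|\lesssim2^k\rho\int\|\boldsymbol\eta^t\|\,\|\boldsymbol\xi^t\|\,dt\lesssim\rho.\tag{6}$$

Thus $\|\mathbf R_0\|_2\lesssim J\rho$. By (3), this is the third bound in (1).

*Correlation between scales.* Moving $\mathbf P'(t)$ across the inner product gives

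$$\langle\mathbf D_k\boldsymbol\xi,\mathbf R_{k+1}\boldsymbol\xi\rangle=\int_{\mathcal I}\Big\langle(\mathbf W_{k,t}\otimes\mathbf I_G)\boldsymbol\xi^t,\ \big[\mathbf E\circ(\phi_{k+1}\mathbf P'(t)^{\mathsf T}\mathbf\Psi)\big]\boldsymbol\xi^t\Big\rangle dt.$$

The second truncation is valid because the first vector is supported within $4\cdot2^{-k}$ of $t$, and $\phi_{k+1}$ vanishes when $|x-y|>2\cdot2^{-k}$.

For fixed $t$, the kernel $\mathbf P'(t)^{\mathsf T}\mathbf\Psi$ has size $G\times G$, whatever the value of $F$. Its $\mathsf W$-norm is at most $\rho w$, so by (M1) its $\mathsf M$-norm is at most $G\rho w$. Using (5), we obtain for unit $\boldsymbol\xi$

$$|\langle\mathbf D_k\boldsymbol\xi,\mathbf R_{k+1}\boldsymbol\xi\rangle|\lesssim G\rho w.\tag{7}$$

Combining (4), (6) and (7),

$$\|\mathbf R_0\boldsymbol\xi\|^2=\|\mathbf R_J\boldsymbol\xi\|^2+\sum_{k=0}^{J-1}\Big(\|\mathbf D_k\boldsymbol\xi\|^2+2\langle\mathbf D_k\boldsymbol\xi,\mathbf R_{k+1}\boldsymbol\xi\rangle\Big)\lesssim JG\rho w.$$

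Transposition gives the same bound with $F$ in place of $G$, and (3) yields the middle bound in (1). Finally, (2) follows from (1) and $2C\le\kappa_{\rm ch}$. ∎

## VII. Proof of Theorem 6

### A. Common Ingredients

It suffices to construct smooth functions.

**Lemma 8.** *Let $\mathbf P:\mathcal I\to\mathbb R^{F\times G}$ be $C^3$, with $\mathbf P(0)=\mathbf P'(0)=0$ and $\|\mathbf P'''\|_2\le A$. If $K\ge A^2FG$, then*

$$\Gamma(F,G,K)\gtrsim\frac{\|\mathfrak D\mathbf P\|_{\mathsf M}}{1+\|\mathfrak D\mathbf P\|_{\mathsf W}}.$$

*Proof:* Define $\tilde{\mathbf P}$ by letting $\tilde{\mathbf P}''$ be the Bernstein polynomial of $\mathbf P''$ of degree $K-1$ on $\mathcal I$, with $\tilde{\mathbf P}(0)=\tilde{\mathbf P}'(0)=0$. The variance of the binomial distribution gives $\|\mathbf P''-\tilde{\mathbf P}''\|_2\le A/\sqrt{K-1}$. By (M4) and (M1),

$$\|\mathfrak D(\mathbf P-\tilde{\mathbf P})\|_{\mathsf M}\lesssim A\sqrt{FG/K}\le1.$$

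The response $\tilde{\mathbf P}(\lambda)/\lambda$ has order at most $K$ and vanishes at $0$, so (3) gives $\|\mathfrak D\tilde{\mathbf P}\|_{\mathsf M}\lesssim\Gamma\|\mathfrak D\tilde{\mathbf P}\|_{\mathsf W}$. The triangle inequality and $\Gamma\ge1$ finish the proof. ∎

Perform $J$ steps of the middle-thirds construction on $[0,1]$. At level $k\in\{0,\dots,J-1\}$ there are $2^k$ intervals of length $3^{-k}$. The open middle third $Q$ of such an interval is a *gap of level $k$*, with center $z_Q$ and radius $r_Q=3^{-k}/6$. We write $\theta Q$ for the concentric interval of radius $\theta r_Q$.

Let $\mathcal Y$ be the set of midpoints of the $2^J$ surviving intervals. The parent interval of a level-$k$ gap $Q$ contains $2^{J-k}$ points of $\mathcal Y$. Define $h_Q:\mathcal Y\to\mathbb R$ to be $2^{(k-J)/2}$ on those to the left of $Q$, $-2^{(k-J)/2}$ on those to the right, and zero outside the parent interval. These Haar vectors are orthonormal.

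Besides Hoeffding's inequality, we use the following standard facts [9].

- The unit sphere of $\mathbb R^n$ has a $\delta$-net with at most $(1+2/\delta)^n$ points.
- A uniform unit vector $\mathbf z\in\mathbb R^n$ satisfies $\mathbb E\|\mathbf z\|_\infty^2\lesssim\log(2n)/n$.
- An $a$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2a^2)}$.
- An $n\times n$ matrix $\mathbf U$ with independent $\mathcal N(0,1/n)$ entries satisfies $\mathbb E\|\mathbf U\|_2\le2$ and $\mathbb E\|\mathbf U\|_{\mathsf F}\gtrsim\sqrt n$. Since $\|\mathbf U\|_{\mathsf F}^2\le\|\mathbf U\|_2\|\mathbf U\|_*$, Cauchy–Schwarz gives $\mathbb E\|\mathbf U\|_*\gtrsim n$ for the nuclear norm.

### B. Proof of Part (a)

*Construction.* Put $M=G^5$. There are orthonormal bases $(\mathbf a_{s,b})_{b\le G}$ of $\mathbb R^G$, for $s=1,\dots,M$, such that

$$\sum_{s=1}^M\max_b|\mathbf a_{s,b}^{\mathsf T}\mathbf v|^2\lesssim G^4\log(2G)\quad\text{for all unit }\mathbf v.\tag{8}$$

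To see this, choose the bases independently and uniformly. For fixed $\mathbf v$, the summands lie in $[0,1]$ and have mean $\lesssim\log(2G)/G$. By Hoeffding's inequality, the sum exceeds its mean by $M/G$ with probability at most $e^{-2G^3}<5^{-G}$. Some choice of bases therefore works on a $1/2$-net. The square root of the left side of (8) is a norm in $\mathbf v$, so its maximum on the sphere is at most twice its maximum on the net.

Take $J=FM$ and label the levels by pairs $(f,s)$ with $f\le F$ and $s\le M$. Choose smooth bumps $\beta_1,\dots,\beta_G$ with disjoint supports in $[-\frac12,\frac12]$ and values in $[0,1]$. We require that $\beta_b(t_b)=1$ at some point $t_b$, and that $|\beta_b^{(n)}|\lesssim G^n$ for $n\le3$. On each gap $Q$ of level $(f,s)$, define

$$\mathbf P(x)=r_Q\sum_{b=1}^G\beta_b\Big(\frac{x-z_Q}{r_Q}\Big)\mathbf e_f\mathbf a_{s,b}^{\mathsf T},$$

and set $\mathbf P=0$ outside the gaps. Then $\|\mathbf P'''\|_2\lesssim G^39^J$.

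*The bank is sensitive.* Index rows by $(Q,b)$, at the points $x_{Q,b}=z_Q+r_Qt_b$. Index columns by $(y,g)\in\mathcal Y\times\{1,\dots,G\}$, at the points $y$. With $(f,s)$ the label of $Q$, put

$$E_{(Q,b),(y,g)}=h_Q(y)[\mathbf a_{s,b}]_g,\qquad\boldsymbol\xi_{(y,g)}=(2^JG)^{-1/2}\mathbf e_g.$$

The rows of $\mathbf E$ are orthonormal, and $\|\boldsymbol\xi\|=1$. Since $\mathbf P$ vanishes on $\mathcal Y$, the $(Q,b)$ block of $(\mathbf E\circ\mathfrak D\mathbf P)\boldsymbol\xi$ is

$$(2^JG)^{-1/2}\,\mathbf e_f\sum_{y\in\mathcal Y}\frac{r_Qh_Q(y)}{x_{Q,b}-y}.$$

For $Q$ of level $k$, the sum has $2^{J-k}$ nonzero terms, each at least $2^{(k-J)/2}/6$. The block thus has squared norm at least $2^{-k}/(36G)$. There are $2^kG$ such blocks at level $k$, so

$$\|\mathfrak D\mathbf P\|_{\mathsf M}\ge\sqrt J/6.\tag{9}$$

*Every channel is stable.* Let $p=\mathbf u^{\mathsf T}\mathbf P\mathbf v$ with $\mathbf u,\mathbf v$ unit vectors. For the level $k$ labeled $(f,s)$, put $m_k=|u_f|\max_b|\mathbf a_{s,b}^{\mathsf T}\mathbf v|$. On a gap $Q$ of this level, $|p|\le r_Qm_k$ and $p$ vanishes outside $\frac12Q$. By (8), $\sum_km_k^2\lesssim G^4\log(2G)$.

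Separating the pairs that lie in a common gap gives

$$\mathfrak Dp(x,y)=\sum_Q1_{Q\times Q}\,\mathfrak Dp(x,y)+\Theta(x,y)+\Theta(y,x),\qquad\Theta(x,y)=\sum_Q\frac{1_Q(x)\,p(x)\,1_{Q^c}(y)}{x-y}.$$

By (M4), the first sum has $\mathsf M$-norm $\lesssim G^2$. Expanding $1/(x-y)$ about $z_Q$ gives $\Theta=-\sum_{n\ge0}\langle a_n(x),b_n(y)\rangle$, where the coordinates for a gap $Q$ of level $k$ are

$$a_n(x)_Q=1_Q(x)\frac{p(x)}{r_Qm_k}\Big(\frac{x-z_Q}{r_Q}\Big)^n,\qquad b_n(y)_Q=m_k1_{Q^c}(y)\Big(\frac{r_Q}{y-z_Q}\Big)^{n+1}.$$

Levels with $m_k=0$ are omitted. The gaps are disjoint, so $\|a_n(x)\|\le2^{-n}$. Among the gaps of one level that avoid $y$, the centers on either side of $y$ are at distances at least $r_Q,3r_Q,5r_Q,\dots$. Hence $\|b_n(y)\|^2\le\frac{\pi^2}4\sum_km_k^2$. Applying (M3) and summing over $n$ gives

$$\|\mathfrak D\mathbf P\|_{\mathsf W}\lesssim G^2\sqrt{\log(2G)}.\tag{10}$$

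Lemma 8 applies when $\log K\ge c_0J$ with $c_0$ large enough. Since $J=FG^5$, (9) and (10) prove part (a). ∎

### C. Proof of Part (b)

We replace the bumps by steps with random matrix heights. Using random matrices to separate a scalar norm from its matrix-valued version is a standard device in operator space theory [8].

Fix a smooth $\beta\ge0$ supported in $[-\frac12,\frac12]$ with integral $1$, and let

$$\tau_Q(x)=\int_{-1}^x\beta\Big(\frac{t-z_Q}{r_Q}\Big)dt.$$

This function rises from $0$ to $r_Q$ inside $Q$. For a real vector $\mathbf m=(m_Q)$, define the norm $T(\mathbf m)=\|\sum_Qm_Q\mathfrak D\tau_Q\|_{\mathsf M}$.

**Lemma 9.** *We have $T(\mathbf m)\lesssim\|\mathbf m\|_2$. For a standard Gaussian vector $\mathbf g$, we have $\mathbb E\,T(\mathbf g)\lesssim J$.*

*Proof:* By (M4), the part $\sum_Qm_Q1_{Q\times Q}\mathfrak D\tau_Q$ has norm $\lesssim\|\mathbf m\|_\infty$. The rest vanishes on the diagonal, and by symmetry it suffices to treat $x<y$. There,

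$$\mathfrak D\tau_Q(x,y)=\int\tau_Q'(t)\frac{1_{x<t<y}}{y-x}\,dt.$$

Fix $t\in\frac12Q$ and $j\ge0$. The part of $(2^{j+1}Q)^2\setminus(2^jQ)^2$ on which $x<t<y$ splits into two product sets, according to whether $x\in2^jQ$. Both are contained in

$$\Omega_{Q,j}=\{(x,y)\in(2^{j+1}Q)^2:\ y-x\ge2^{j-1}r_Q\}.$$

On a product set where $y-x\ge d>0$, the kernel $1/(y-x)$ has $\mathsf M$-norm at most $1/d$. This follows from (M3) and the identity $1/(y-x)=\int_0^\infty e^{-\theta(z-x)}e^{-\theta(y-z)}d\theta$, with $z$ midway between the two factors of the set.

Test the kernel with $\|\mathbf E\|_2\le1$ and unit vectors $\boldsymbol\eta,\boldsymbol\xi$. Form the probability measures $\mu=\sum_i\eta_i^2\delta_{x_i}$ and $\nu=\sum_i\xi_i^2\delta_{y_i}$. Restricting the test vectors to the factors shows that each of the two product sets contributes at most $2^{1-j}r_Q^{-1}(\mu\times\nu)(\Omega_{Q,j})^{1/2}$. Since $\int\tau_Q'=r_Q$, we obtain

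$$T(\mathbf m)\lesssim\|\mathbf m\|_\infty+\sum_{j\ge0}2^{-j}\sup_{\mu,\nu}\sum_Q|m_Q|\,(\mu\times\nu)(\Omega_{Q,j})^{1/2}.\tag{11}$$

Suppose that $(x,y)\in\Omega_{Q,j}$, and put $d=y-x$. Then $Q\subset[x-8d,x+8d]$, and $Q$ has length at least $2^{-j-1}d$. The gaps are disjoint, so for fixed $j$ each pair lies in at most $2^{j+5}$ of the sets $\Omega_{Q,j}$. By Cauchy–Schwarz, the inner sum in (11) is $\lesssim2^{j/2}\|\mathbf m\|_2$. This proves the first claim.

For the second, note that $(\mu\times\nu)(\Omega_{Q,j})^{1/2}\le\frac12(\mu+\nu)(2^{j+1}Q)$. The inner sum is therefore at most $\max_x\sum_{Q\in\mathcal A_j(x)}|m_Q|$, where $\mathcal A_j(x)=\{Q:x\in2^{j+1}Q\}$.

Put $\alpha=\log_32<1$ and $i=\lceil\alpha j\rceil$. The centers of the level-$k$ gaps in $\mathcal A_j(x)$ lie in an interval of length $3^{i-k}$. If $k\ge i$, this interval meets at most two Cantor intervals of level $k-i$, so there are at most $2^{i+1}$ such gaps. The same count is trivial if $k<i$. Hence $|\mathcal A_j(x)|\lesssim J2^{\alpha j}$.

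As $x$ varies, at most $2^{J+2}$ distinct sets $\mathcal A_j(x)$ occur. Since $\mathbb Ee^{|g_Q|}<e^2$, Jensen's inequality gives

$$\mathbb E\max_x\sum_{Q\in\mathcal A_j(x)}|g_Q|\le\log2^{J+2}+2\max_x|\mathcal A_j(x)|\lesssim J2^{\alpha j}.$$

Insert this in (11), together with $\mathbb E\|\mathbf g\|_\infty\lesssim\sqrt J$, and sum over $j$. ∎

*Construction.* Put $n=J^2$ and $\mathbf P=\sum_Q\tau_Q\mathbf U_Q$, where the $\mathbf U_Q$ are independent $n\times n$ matrices with independent $\mathcal N(0,1/n)$ entries.

*Every channel is stable.* For fixed unit vectors $\mathbf u,\mathbf v$, the norm $\|\mathbf u^{\mathsf T}\mathfrak D\mathbf P\mathbf v\|_{\mathsf M}$ is distributed as $T(\mathbf g)/\sqrt n$. By Lemma 9 and Gaussian concentration, it has mean $\lesssim1$ and exceeds its mean by $t$ with probability at most $e^{-cnt^2}$. By bilinearity, its supremum over $\mathbf u,\mathbf v$ is at most twice its maximum over pairs from a $1/4$-net. There are at most $81^n$ such pairs, so a union bound gives

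$$\mathbb E\|\mathfrak D\mathbf P\|_{\mathsf W}\lesssim1.\tag{12}$$

*The bank is sensitive.* Let

$$\mathbf Z_Q=\sum_{x,y\in\mathcal Y}h_Q(x)h_Q(y)\,\mathfrak D\mathbf P(x,y),$$

and choose an orthogonal $\mathbf O_Q$ with $\operatorname{tr}(\mathbf O_Q^{\mathsf T}\mathbf Z_Q)=\|\mathbf Z_Q\|_*$. Index rows and columns by $(y,g)\in\mathcal Y\times\{1,\dots,n\}$, at the points $y$, and put

$$\mathbf E=\sum_Qh_Qh_Q^{\mathsf T}\otimes\mathbf O_Q,\qquad\boldsymbol\xi_{(y,g)}=(2^Jn)^{-1/2}\mathbf e_g.$$

Then $\|\mathbf E\|_2=\|\boldsymbol\xi\|=1$, and

$$\|\mathfrak D\mathbf P\|_{\mathsf M}\ge\langle\boldsymbol\xi,(\mathbf E\circ\mathfrak D\mathbf P)\boldsymbol\xi\rangle=\frac1{2^Jn}\sum_Q\|\mathbf Z_Q\|_*.$$

Each $\mathbf Z_Q$ is a linear combination of the matrices $\mathbf U_{Q'}$ with deterministic scalar coefficients. Only pairs $x,y$ on opposite sides of $Q$ contribute to the coefficient of $\mathbf U_Q$, and they all contribute with the same sign. For $Q$ of level $k$, this coefficient has modulus at least

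$$2\cdot4^{J-k-1}\cdot2^{k-J}/6=2^{J-k}/12.$$

By independence, $\mathbf Z_Q$ is distributed as $\gamma\mathbf U_Q$ for some $\gamma\ge2^{J-k}/12$. Hence $\mathbb E\|\mathbf Z_Q\|_*\gtrsim2^{J-k}n$. Summing over the $2^k$ gaps of each level gives

$$\mathbb E\|\mathfrak D\mathbf P\|_{\mathsf M}\gtrsim J.\tag{13}$$

By (12) and (13), some realization satisfies $\|\mathfrak D\mathbf P\|_{\mathsf M}>cJ\|\mathfrak D\mathbf P\|_{\mathsf W}$. Rescale it so that $\|\mathfrak D\mathbf P\|_{\mathsf W}=1$. Then $\|\mathbf P'\|_2\le1$ by (M1), so $\|\mathbf U_Q\|_2\lesssim1$ for every $Q$ and $\|\mathbf P'''\|_2\lesssim9^J$. Enlarging $c_0$ if necessary, Lemma 8 gives

$$\Gamma(J^2,J^2,K)\gtrsim J\qquad\text{whenever }\log K\ge c_0J.$$

Take $J=\lfloor\min\{\sqrt F,\sqrt G,c_0^{-1}\log K\}\rfloor$ and use the monotonicity of $\Gamma$, or use $\Gamma\ge1$ if this number is zero. This proves part (b). ∎
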